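\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\ra}{\rightarrow}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\G}{\mathbf{G}}
\newcommand{\SQ}{\mathbf{SQ}}
\newcommand{\CAN}{{\bf CANTOR}}
\newcommand{\nand}{\mathbin{|}}

\begin{document}

\begin{center}
{\large\bf Lower Bounds for $\G_i(R)$\\
That No Unrelativized Instance Inherits}\\[1ex]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Motivation:}\\
Cook [5] added an uninterpreted relation symbol $R$ to the quantified
propositional calculus $\G$, as a setting in which lower bounds can be proved.
A valid relativized formula stands for all of its {\em instances}, the ordinary
formulas obtained by replacing $R$ with a definition. It is natural to read a
relativized lower bound as evidence that some instances are hard. Oracle
separations in bounded arithmetic and among NP search problems are read in the
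same way.

We show, with no unproved assumptions, that this inference fails at every level
$i\geq1$ of the hierarchy $\G_i(R)$.

$\bullet$ For $1\leq i\leq n$ and large $n$ we give an explicit valid sequent
of length $O(in)$ whose $\G_i(R)$ proofs and $\G^*_{i+1}(R)$ proofs all have
size greater than $2^{n/9}$. Yet {\em every} instance, with arbitrary quantified
formulas in place of $R$, has a proof of size polynomial in its own length in
$\G_0^*$, the weakest system of the unrelativized hierarchy (Theorems 2 and 3).
Taking $i=n$ gives one family that is hard for all the systems $\G_i(R)$.

$\bullet$ We give a simple NP search problem which is solvable in polynomial
time when its input is presented by circuits, provably so in the theory PV. Its
oracle version lies outside PLS and PPA, and $S^2_2(R)$ does not prove that it
is total (Theorem 1).

The definition of $R$ may be far longer than the sequent, so the sequent cannot
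simply quantify over definitions. Two limits should be noted. The quantifier
complexity of our sequents grows with $i$, and we prove no lower bound for
$\G(R)$ with unrestricted cuts.

The closest earlier result is due to Komargodski, Naor and Yogev [10]. Adapting
the uninstantiability of random oracles [4], they showed that black-box hardness
of a search problem need not give white-box hardness. That result concerns query
algorithms. We know of no earlier result of this kind for the systems $\G_i(R)$
or the theories $S^i_2(R)$. The unrelativized systems $\G_i$ were recently
characterized by circuit-described proofs and reductions [7, 13].

Our upper bounds use the diagonal arguments of Cantor and Tarski. The idea that
a failure of the weak pigeonhole principle gives short names to long objects,
and so permits diagonalization, comes from Paris, Wilkie and Woods [12]. Our
lower bounds adapt methods of Razborov [14], Riis [15], and Buss and
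Kraj\'\i\v{c}ek [3].

{\bf Notation:} $a\nand b$ stands for $\neg(a\wedge b)$.

{\bf The problem \CAN:}\\
The input consists of a Boolean matrix $M(a,x)$ with $a,x\in\{0,1\}^n$, a binary
operation $\circ$ on $\{0,1\}^n$, and strings $e_1,\dots,e_n\in\{0,1\}^n$. The
task is to find a violation of one of the equations
$$ M(e_j,x)=x_j, \qquad\qquad M(a\circ b,x)=M(a,x)\nand M(b,x). $$
A violation exists, since otherwise all $2^{2^n}$ Boolean functions of $x$ would
occur among the $2^n$ rows.

Take as variables the entries of $M$ and the bits of the strings $a\circ b$ and
$e_j$. The claim that there is no violation is a set of clauses. Each clause
forbids a conjunction of one of the forms
\begin{gather*}
e_j=c,\quad M(c,x)=\neg x_j;\\
a\circ b=c,\quad M(a,x)=\alpha,\quad M(b,x)=\beta,\quad
M(c,x)=\alpha\wedge\beta.
\end{gather*}
So the clauses have width at most $n+3$.

{\bf Theorem 1:}
(a) If $M$ and $\circ$ are given by circuits, of any size, then \CAN\ is
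solvable in deterministic time polynomial in the input length. PV proves the
algorithm correct.\\
(b) For large $n$, over every field, each polynomial calculus refutation of the
clauses above has degree greater than $2^n/6$. Hence the oracle version of \CAN\
has no reduction to PLS or PPA by decision trees of depth $n^{O(1)}$, and
$S^2_2(R)$ does not prove that it is total.

{\bf Proof:} (a) From the circuit for $M$, build a circuit of NAND gates which
computes $\neg M(x,x)$ from $x_1,\dots,x_n$. Label the input $x_j$ with $e_j$.
Label a gate with $a\circ b$ if its children have labels $a$ and $b$. Let $e$ be
the label of the output.

Now run the circuit on $x=e$. At each node, compare its value with $M(a,e)$,
where $a$ is its label. At the output these are $\neg M(e,e)$ and $M(e,e)$, so
they differ. The first node at which they differ gives a violation. The
argument uses only induction along the circuit for polynomial time properties,
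so it is a proof in PV.

(b) The functional pigeonhole axioms are
$$ \textstyle\sum_c y_{F,c}=1,\qquad y_{F,c}\,y_{F,c'}=0,\qquad
y_{F,c}\,y_{F',c}=0,\qquad y_{F,c}^2=y_{F,c}, $$
for pigeons $F\neq F'$ and holes $c\neq c'$. Razborov [14] proved that with $h$
holes and any larger number of pigeons, refuting them takes degree greater than
$h/2$, over every field.

Let the holes be the strings in $\{0,1\}^n$, and let the pigeons be all Boolean
functions on $\{0,1\}^n$. Put $z_{F,a}=y_{F,a}$ for $F\neq0$, and
$z_{0,a}=1-\sum_{F\neq0}y_{F,a}$. Thus $z_{F,a}$ says that row $a$ is $F$, where
an empty hole counts as a zero row. Substitute
\begin{align*}
M(a,x)&:=\sum_{F:\,F(x)=1}z_{F,a}, &
(e_j)_k&:=\sum_{c:\,c_k=1}y_{x_j,c},\\
(a\circ b)_k&:=\sum_{F,G}\ \sum_{c:\,c_k=1}\mu_{F,G,c}, &
\mbox{where }\ \mu_{F,G,c}&=z_{F,a}\,z_{G,b}\,y_{F\nand G,\,c}.
\end{align*}
The pigeonhole axioms imply in constant degree that each of the following
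families consists of orthogonal idempotents with sum 1: the $z_{F,a}$ for fixed
$a$, the $y_{F,c}$ for fixed $F$, and the $\mu_{F,G,c}$ for fixed $a,b$. They
also imply $y_{F,c}\,z_{F,c}=y_{F,c}$. In particular, the substituted
polynomials satisfy the Boolean axioms.

After multiplication by $\mu_{F,G,c}$, the bits of $a\circ b$ reduce to the bits
of $c$, and $M(a,x)$, $M(b,x)$, $M(c,x)$ reduce to $F(x)$, $G(x)$,
$F(x)\nand G(x)$. So the product expressing a forbidden conjunction for $a,b$
reduces to 0. Summing over $F,G,c$ derives the substituted clause in degree
$O(n)$. For the clauses on $e_j$, multiply by $y_{x_j,c}$ instead. The
substitution has degree 3, so a refutation of degree $d$ gives
$\max(3d,O(n))>2^{n-1}$.

A decision tree reduction of depth $n^{O(1)}$ to PLS gives a resolution
refutation of width $n^{O(1)}$. One to PPA gives a Nullstellensatz refutation
over $\mathbb{F}_2$ of degree $n^{O(1)}$. (See [1, 8].) Either would give a
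polynomial calculus refutation of degree $n^{O(1)}$. Finally, an NP search
problem that is provably total in $S^2_2(R)$ is provably total in $T^1_2(R)$
[2], and therefore reduces to PLS relative to the oracle [3]. $\Box$

{\bf Remark:} A randomized algorithm can solve the oracle version. It labels a
small circuit that takes random values at $2n$ fixed points, and runs the
comparison at those points. At most $2^n$ of the $2^{2n}$ choices agree with a
row. So part (a) is an unconditional derandomization which has to read the input
circuit.

\begin{center}
{\large\bf The Quantified Hierarchy}
\end{center}

{\bf Syntax:}\\
As in [5], formulas are formed from atoms, $0$, $1$, $\wedge$, $\vee$, $\neg$,
quantifiers over atoms, and $R(A_1,\dots,A_k)$ for any $k$. The symbols
$\supset$ and $\lra$ are abbreviations.

The class $\Sigma^q_0(R)=\Pi^q_0(R)$ consists of the quantifier-free formulas.
The classes $\Sigma^q_{i+1}(R)$ and $\Pi^q_{i+1}(R)$ are the least ones which
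contain $\Sigma^q_i(R)\cup\Pi^q_i(R)$, are closed under $\wedge$ and $\vee$, are
sent to each other by $\neg$, and are closed under $\exists$ and $\forall$
respectively. Formulas need not be prenex, and $R$ may be nested.

{\bf Semantics:}\\
Atoms range over $\{0,1\}$ and $R$ denotes a set of binary strings. Thus
occurrences of $R$ with different numbers of arguments denote independent
relations.

{\bf Systems $\G_i(R)$ and $\G_i^*(R)$:}\\
The system $\G(R)$ of [5] has Gentzen's structural, propositional, quantifier
and cut rules. Its axioms are $A\ra A$, $\ra1$, $0\ra$, and
$$ \neg A\vee B,\ A\vee\neg B,\ R(\vec C,A,\vec D)\ \ra\ R(\vec C,B,\vec D). $$
We define its fragments following Cook and Morioka [6]. In $\G_i(R)$, cut
formulas lie in $\Sigma^q_i(R)\cup\Pi^q_i(R)$, and the formula substituted for
the bound variable in $\exists$-right or $\forall$-left is quantifier-free. The
endsequent is unrestricted. A star means that proofs are tree-like. Without $R$
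we write $\G_i$ and $\G_i^*$. The size of a proof is its number of symbols.

{\bf Definition 1:} Let $B$ give an $R$-free quantified formula
$B_k(p_1,\dots,p_k)$, with no other free variables, for each arity $k$ at which
$R$ occurs in a sequent $S$. The {\em instance} $S[B]$ results from replacing
each $R(A_1,\dots,A_k)$ by $B_k(A_1,\dots,A_k)$. We keep the bound variables of
$B$ distinct from all other variables, and write $|B|$ for the total length.

{\bf Definition 2:} Let $n\geq2$. Let $x,y,z,x',y',z'$ be $n$-tuples of atoms
and $a,b,c$ single atoms. Write $N(x,y,z)$, $P(x,b,y)$ and $T(x,c)$ for $R$
applied to these $3n$, $2n+1$ and $n+1$ arguments. Let H1,\dots,H6 be the
universal closures of

H1) $\exists z\,N(x,y,z)$\\
H2) $\exists y\,P(x,b,y)$\\
H3) $\exists c\,T(x,c)$\\
H4) $\exists x\,(P(x,0,y)\wedge P(x,1,z))$\\
H5) $N(x,y,z)\wedge P(x,b,x')\wedge P(y,b,y')\wedge P(z,b,z')
     \supset N(x',y',z')$\\
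H6) $N(x,y,z)\wedge T(x,a)\wedge T(y,b)\wedge T(z,c)\supset(c\lra a\nand b)$.

Then $\SQ_n$ is the sequent $\mathrm{H1},\dots,\mathrm{H6}\ra$, with empty
succedent.

Read $N$ as the graph of a binary operation on $A=\{0,1\}^n$. Then $P$ describes
a homomorphism from $A$ onto its square $A\times A$, and $T$ describes a
homomorphism from $A$ to $(\{0,1\},\nand)$. So $\SQ_n$ is a weak pigeonhole
principle for homomorphisms.

{\bf Definition 3:} $\SQ^1_n$ is $\SQ_n$. For $i\geq2$, the sequent $\SQ^i_n$
results from $\SQ_n$ by replacing each $R(\vec p)$ with the Sipser formula
$$ \exists w_1\forall w_2\exists w_3\cdots Qw_i\ R(\vec p,w_1,\dots,w_i), $$
where each $w_j$ is an $n$-tuple. It has length $O(in)$, and its six formulas
are in $\Pi^q_{i+1}(R)$.

{\bf Theorem 2:} For all $n\geq2$ and $i\geq1$, every instance $\SQ^i_n[B]$ has
a $\G_0^*$ proof whose size is bounded by one fixed polynomial in $i+n+|B|$. In
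particular $\SQ^i_n$ is valid.

{\bf Proof:} Validity follows from the first claim, because every relation of a
fixed arity has a definition. An instance of $\SQ^i_n$ is an instance of $\SQ_n$
by formulas of length $O(|B|+in)$, so we may take $i=1$. In this proof $N,P,T$
denote the $R$-free formulas given by $B$.

The plan is to name each subformula of a diagonal formula by an element of the
algebra, and to evaluate names by following $P$ and then applying $T$.

A {\em bit} is an atom or a constant. A {\em name} is an $n$-tuple of bits. A
{\em fact} is one of $N,P,T$ applied to bits. A {\em context} $\Gamma$ consists
of H1,\dots,H6 and some facts. We build the proof upward from its endsequent,
using two cut-free moves.

{\em Extension:} Instantiate a copy of one of H1--H4 at chosen bits. Add the
resulting facts to the antecedent, with new atoms for the existential variables.
This uses contraction, $\forall$-left, $\exists$-left and $\wedge$-left.

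{\em Deduction:} Instantiate a copy of H5 or H6 and add its conclusion to the
antecedent. This leaves a side branch for each of its four premises, in which
that premise is to be proved.

Call a $\G_0^*$ proof {\em short} if its size is polynomial in $n$, $|B|$ and
the length of the context. Say that $\Gamma$ {\em yields} $E$ if $\Gamma\ra E$
has a short proof. Quantifier-free formulas yielded by $\Gamma$ can be combined
by cuts. We also use the standard sequents
$$ b\lra b',\ A(b)\ \ra\ A(b') $$
for $R$-free $A$. They have tree-like cut-free proofs of polynomial size, by
induction on $A$.

Let $u=u_1,\dots,u_l$ be a list of bits. A {\em path from $x$ along $u$ with
value $c$} is a list of facts
$$ P(x,u_1,x^1),\ P(x^1,u_2,x^2),\ \dots,\ P(x^{l-1},u_l,x^l),\ T(x^l,c). $$
For lists of equal length, $u=u'$ is the conjunction of $u_j\lra u'_j$ over the
positions where the two bits are not the same symbol.

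{\bf Lemma 1:} (a) Suppose that $\Gamma$ contains $N(x,y,z)$, and paths from
$x,y,z$ along $u,u',u''$ with values $a,b,c$. Then $\Gamma$ yields
$(u=u'\wedge u=u'')\supset(c\lra a\nand b)$.\\
(b) Suppose that $\Gamma$ contains paths from $x$ along $u$ and $u'$ with values
$a$ and $a'$. Then $\Gamma$ yields $u=u'\supset(a\lra a')$.\\
If the lists are identical, then in both parts it is enough that $\Gamma$ yields
each fact on the paths.

{\bf Proof:} (a) Move the equalities to the antecedent. Make $l$ deductions by
H5, at the bits $u_1,\dots,u_l$, to obtain $N(x^j,y^j,z^j)$ for $j=1,\dots,l$.
Then make one deduction by H6. Each side branch closes by an axiom, by
substitution of equivalent bits, or by one of the given proofs.

(b) Extend $\Gamma$ by a fact $N(x,x,z)$ and a path from $z$ along $u$, with
value $c$. Apply (a) using the first given path twice, and again using the
second given path twice. We get $c\lra\neg a$ and
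$u=u'\supset(c\lra\neg a')$. $\Box$

Write $[x](u)$ for the value of a path from $x$ along $u$. Whenever we use this
notation, we first extend the context by such a path if it has none. Thus
$[x](u)$ is a single atom. By Lemma 1(b) the choice of path does not matter. The
context yields
\begin{align}
&u=u'\supset([x](u)\lra[x](u')), \label{ext}\\
&[z](u)\lra[x](u)\nand[y](u) &&\mbox{if it contains } N(x,y,z),\label{nand}\\
&[x](b,u)\lra[y](u) &&\mbox{if it contains } P(x,b,y).\label{step}
\end{align}
For (\ref{step}), put $P(x,b,y)$ in front of a path from $y$.

By H1 and (\ref{nand}), a constant number of extensions provide names $\neg x$,
$x\wedge y$ and $x\vee y$ whose values along any list obey the corresponding
truth tables. Starting from the name $0^n$, we also get names $\bot$ and $\top$
whose values are 0 and 1 along any list.

Let $\langle y,z\rangle$ be a name provided by H4. By (\ref{ext}) and
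(\ref{step}), the context yields
$$ [\langle y,z\rangle](b,u)\lra(\neg b\wedge[y](u))\vee(b\wedge[z](u)). $$
Put $v_1=\langle\bot,\top\rangle$ and $v_{j+1}=\langle v_j,v_j\rangle$. Then $j$
uses of this equivalence give
\begin{equation}\label{var}
[v_j](u_1,\dots,u_l)\lra u_j \qquad (j\leq l).
\end{equation}

Now let $p=p_1,\dots,p_n$, and define the diagonal formula
$$ D(p)\ \equiv\ \exists x^1\cdots\exists x^n\exists c\,
   (A_1\wedge\dots\wedge A_{n+1}\wedge\neg c). $$
Here $A_j$ is $P(x^{j-1},p_j,x^j)$ for $j\leq n$, with $x^0=p$, and $A_{n+1}$ is
$T(x^n,c)$. It says that some path from $p$ along $p$ has value 0. Let $K$ be
the conjunction in parentheses.

Each occurrence $F$ of a subformula of $D$ has a {\em variable list}: the
variables quantified above $F$, innermost first, followed by $p_1,\dots,p_n$.
Write $F(u)$ for the result of substituting bits $u$ for this list. Extend the
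context so as to give each $F$ a name $e_F$, as follows.

$\bullet$ A variable gets $v_j$, where $j$ is its first position in the list.
The constants get $\bot$ and $\top$.\\
$\bullet$ For a connective, apply the corresponding operation to the names.\\
$\bullet$ For $\exists r\,G$ or $\forall r\,G$, use H2 to get facts $P(e_G,0,y)$
and $P(e_G,1,z)$. Take $y\vee z$ or $y\wedge z$ respectively.

These cases are exhaustive because $D$ is $R$-free. This is the step that does
not relativize. Write $[F](u)$ for $[e_F](u)$.

{\bf Lemma 2:} Let $\Gamma$ contain the facts introducing these names, and a
path for $[F](u)$. Then there are short proofs of
$$ \Gamma,[F](u)\ra F(u) \qquad\mbox{and}\qquad \Gamma,F(u)\ra[F](u). $$

{\bf Proof:} Induction on $F$. For variables use (\ref{var}), and for constants
use the values of $\bot$ and $\top$. For a connective, apply its introduction
rule and cut on the atoms $[G](u)$ for the immediate subformulas $G$. The
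context yields the truth table relating these atoms to $[F](u)$.

Let $F$ be $\exists r\,G$. By (\ref{nand}) and (\ref{step}), the context yields
$[F](u)\lra[G](0,u)\vee[G](1,u)$. With (\ref{ext}) it therefore yields
\begin{align}
&[G](b,u)\supset[F](u) &&\mbox{for any bit } b,\label{up}\\
&[F](u)\supset[G](b^*,u) &&\mbox{where $b^*$ is the atom } [G](1,u).\label{down}
\end{align}
Both follow by considering the two values of the bit. The first sequent follows
from (\ref{down}), the first sequent for $G(b^*,u)$, and $\exists$-right. For
the second, working upward, apply $\exists$-left with a new atom $b$ and extend
by a path for $[G](b,u)$. Then use the second sequent for $G(b,u)$ and
(\ref{up}). The case $\forall r\,G$ is dual, with $b^*=[G](0,u)$.

All cuts are quantifier-free. In every case, a sequent for $F$ uses just one of
the two sequents for each immediate subformula, and uses it once. So the
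recursion has at most $|D|$ steps in all. Each step adds polynomially many facts
(in $n+|B|$) to the context, and contributes a proof of polynomial size. $\Box$

To finish, let $e=e_D$. Extend the context by a path from $e$ along the $n$ bits
of $e$. Its value $d$ is $[D](e)$.

Let $w$ assign $e$ to $p$, the names on this path to $x^1,\dots,x^n$, and $d$ to
$c$. Each $A_j(w)$ is in the context, so by Lemma 2 the context yields each
$[A_j](w)$. Hence it yields $\neg d\supset[K](w)$. Applying (\ref{up}) to the
$n^2+1$ leading quantifiers of $D$ gives $\neg d\supset[D](e)$, that is,
$\neg d\supset d$. So the context yields $d$.

Now apply (\ref{down}) to the same quantifiers. This provides bits $w'$, again
with $e$ for $p$, such that the context yields $[K](w')$. So it yields each
$[A_j](w')$, and it yields $\neg d'$, where $d'$ is the bit assigned to $c$. By
Lemma 2 it yields each $A_j(w')$. These facts form a path from $e$ along $e$
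with value $d'$, so Lemma 1(b) gives $d\lra d'$.

From $d$, $\neg d'$ and $d\lra d'$ we get a short proof of $\Gamma\ra$. The
context $\Gamma$ arose from H1,\dots,H6 by polynomially many extensions, so we
have the required proof of $\SQ_n[B]$. $\Box$

{\bf Theorem 3:} For all sufficiently large $n$ and all $1\leq i\leq n$, every
$\G_i(R)$ proof and every $\G^*_{i+1}(R)$ proof of $\SQ^i_n$ has size greater
than $2^{n/9}$.

{\bf Remark:} The system $\G^*_{i+1}(R)$ may cut on every subformula of
$\SQ^i_n$.

{\bf Proof:} We turn a proof into a decision tree, simplify its queries by a
restriction, and defeat it with an infinite model of H1--H6.

The {\em members} of $\Gamma\ra\Delta$ are the negation normal forms of $\neg A$
for $A\in\Gamma$ and of $A$ for $A\in\Delta$. The negation rules leave the
members unchanged. Every other logical rule introduces a member $F\vee G$,
$F\wedge G$, $\exists r\,F$ or $\forall r\,F$.

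Call a formula {\em low} if it is a Boolean combination of $\Sigma^q_i(R)$
formulas. Each member of $\SQ^i_n$ has the form $\exists\vec u\,L(\vec u)$ with
$L$ low.

{\bf Lemma 3:} Let $i\geq1$. Let $\pi$ be a $\G_i(R)$ or $\G^*_{i+1}(R)$ proof
of size $m$, whose endsequent has as members only sentences
$\exists\vec u\,L(\vec u)$ with $L$ low. Then there is a decision tree of depth
$O(m^2)$, querying $\Sigma^q_i(R)$ sentences of length $O(m)$, which for every
$R$ outputs such a member and values $\vec u$ making $L(\vec u)$ true. The
constants do not depend on $i$.

{\bf Proof:} This is a witnessing argument of the usual kind (compare [6]). We
may assume that every sequent of $\pi$ is used. Then all its formulas are in
$\Sigma^q_{i+1}(R)\cup\Pi^q_{i+1}(R)$, and so all axioms other than $A\ra A$ are
quantifier-free. We keep an assignment to the free variables, initially all 0. A
low formula of $\pi$ can be evaluated with $O(m)$ queries.

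A $\Sigma^q_{i+1}(R)$ formula beginning with $\forall$ is in $\Pi^q_i(R)$, and
dually. It follows that a formula in both $\Sigma^q_{i+1}(R)$ and
$\Pi^q_{i+1}(R)$ is low.

Let $F\in\Sigma^q_{i+1}(R)$ be in negation normal form. A {\em witness} for $F$
gives values to the existential quantifiers that are not in the scope of a
universal quantifier, so that the remaining formula is true. That formula is in
$\Pi^q_i(R)$, so one query checks a witness. If $F$ is low and true, then $O(m)$
queries find a witness: its maximal quantified subformulas beginning with
$\exists$ are in $\Sigma^q_i(R)$, and in each true one we fix the values one at
a time.

{\em Case $\G_i(R)$.} Call a member {\em terminal} if it comes from some
$\exists\vec u\,L(\vec u)$ in the endsequent by instantiating an initial part of
$\vec u$ with quantifier-free formulas. Walk upward from the endsequent. If we
meet a terminal member that is low and true, then we evaluate those formulas,
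find the remaining values, and stop.

Until then we maintain that all low members are false and all other members are
terminal. At a cut, choose the premise whose new member is false. If the
principal member of a rule is low, choose a premise, and a value for the
eigenvariable if there is one, making the new members false. If it is not low,
then the new member is again terminal.

The walk cannot arrive at an axiom without stopping. Members that are not low
begin with $\exists$, and the two members of $A\ra A$ cannot both do so. Hence
all members of the axiom would be low, and so false. There are at most $m$
steps, each with $O(m)$ queries.

{\em Case $\G^*_{i+1}(R)$.} At each cut, one of the two members removed is in
$\Sigma^q_{i+1}(R)$. Choose such a member and call it and its ancestors
{\em outputs}. Call the other member and its ancestors {\em inputs}. The members
of the endsequent and their ancestors are outputs too. Write $\bar F$ for the
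negation normal form of $\neg F$. All outputs are in $\Sigma^q_{i+1}(R)$, and so
is $\bar F$ for each input $F$.

For each sequent we define a procedure. Given an assignment and a witness for
$\bar F$ for every input $F$, it returns a witness for some output. A witness
for a side formula, received from a premise, is always returned at once.

$\bullet$ {\em Axioms.} For $A\ra A$ with one input and one output, return the
given witness. With two inputs, the required witnesses cannot both exist. In all
other cases every member is low and some output is true, so we find a witness.

$\bullet$ {\em Structural rules, $\neg$ and $\vee$.} Copy, drop, split or pad
the witnesses.

$\bullet$ $F\wedge G$. For an input, find which of $\bar F$ and $\bar G$ is
witnessed, and call that premise. For an output, call both premises and combine
their witnesses.

$\bullet$ $\exists r\,F(r)$, inferred from $F(E)$. For an output, call the
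premise and add the value of $E$ to its witness. For an input,
$\forall r\,\bar F(r)$ is true and in $\Pi^q_i(R)$. So $\bar F(E)$ is true and
low. Find a witness for it and call the premise.

$\bullet$ $\forall r\,F(r)$. For an input, the given witness supplies a value
for the eigenvariable and a witness to pass to the premise. An output of this
form is in $\Pi^q_i(R)$. If it is true, return the empty witness. Otherwise set
the eigenvariable so that $F$ is false, and call the premise.

$\bullet$ {\em Cut.} Call the premise in which the cut member is an output. If
it returns a witness for that member, pass this to the other premise.

Since $\pi$ is a tree, each sequent is called at most once, and it makes $O(m)$
queries of its own. The endsequent has no inputs, so its procedure is the
required decision tree. $\Box$

Put $q=2^{-n/4}$ and $t=\lfloor2^{n/4}/24\rfloor$. A $t$-DNF is a disjunction of
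terms with at most $t$ literals each. A $t$-CNF is the dual.

{\bf Lemma 4:} Let $n$ be large and $2\leq i\leq n$. Let $\mathcal Q$ be a set
of at most $2^{t-\ell}$ sentences in $\Sigma^q_i(R)$, each of length at most
$\ell\leq t$. Then we can fix all bits of $R$ except one for each string
$\vec p$ of length $3n$, $2n+1$ or $n+1$, so that the Sipser formula at $\vec p$
equals that bit, and every sentence in $\mathcal Q$ is a $t$-DNF in these bits.

{\bf Proof:} We use H\aa stad's switching lemma for block restrictions
[9, Chapter 6], which says the following. Partition the variables into blocks.
For each block independently, let $s=*$ with probability $q$, and $s=0$
otherwise. Give each variable of the block, independently, the value $s$ with
probability $q$, and the value 1 otherwise. Then in each block change all stars
but the last to 1. The probability that a given $t$-CNF, so restricted, is not
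equivalent to a $t$-DNF is at most $(6qt)^t$. The same holds with CNF and DNF
exchanged, and with 0 and 1 exchanged. For our parameters
$(6qt)^t\leq4^{-t}$.

Fix to 0 all bits of $R$ that no Sipser formula reads. Put each sentence of
$\mathcal Q$ in prenex form with $i$ blocks, some possibly empty. For fixed
values of the quantified variables, the matrix is decided by at most $\ell$
adaptive queries to $R$. So it is both an $\ell$-DNF and an $\ell$-CNF, and it
can be merged with the last block. The sentence becomes an alternating circuit
of depth $i+1$, with an OR on top and bottom fan-in at most $t$. Together these
circuits have at most $2^t$ gates on each level above the bottom.

The Sipser formulas are alternating trees of depth $i$ on disjoint sets of
variables, with at most $2^{n^2+3n+2}$ gates in all. Suppose inductively that
the trees have depth $k\geq2$, bottom fan-in at least $2^{n/2}$, and all other
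fan-ins $2^n$, and that the circuits have depth $k+1$. Take as blocks the inputs
to the bottom gates of the trees. Apply the restriction above if these gates are
ANDs, and its dual otherwise. We describe the first case.

Except with probability $2^t4^{-t}$, all bottom subcircuits of depth two can be
switched and merged with the level above. The circuits then have depth $k$, with
the same bounds as before.

A bottom gate of a tree has all its inputs set to 1 with probability at most
$(1-q)^{2^{n/2}}\leq\exp(-2^{n/4})$. Otherwise it becomes 0 if $s=0$, and a
single variable if $s=*$. An OR gate just above has on average $2^{3n/4}$
children with $s=*$. By the Chernoff bound it has fewer than $2^{n/2}$ with
probability at most $\exp(-2^{3n/4}/8)$. For large $n$ all these failure
probabilities sum to less than 1. So some restriction gives the inductive
hypothesis for $k-1$.

After $i-1$ rounds the circuits are $t$-DNFs and each tree is a nonempty OR of
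variables. Set all but one variable in each tree to 0. $\Box$

Suppose now that $\SQ^i_n$ has a proof of size $m\leq2^{n/9}$ in one of the two
systems. Then $m^2=o(t)$, so Lemma 4 applies to the set of all queries in the
decision tree of Lemma 3. For $i=1$ we just fix $R$ to be false at the unused
arities, and the queries are already $t$-DNFs. In either case we get a decision
tree of depth at most $t$, querying $t$-DNFs in the bits of $N,P,T$. For all
relations $N,P,T$ it outputs one of H1--H6, with values of the universal
variables at which that formula fails.

Let $\mathcal A$ be the set of Boolean functions of an infinite bit sequence
which depend on only finitely many bits. Any map $g:\{0,1\}^n\ra\mathcal A$
defines relations by
\begin{align*}
N(x,y,z)&\iff g(z)=g(x)\nand g(y),\\
P(x,b,y)&\iff g(y)(\sigma)=g(x)(b\sigma)\mbox{ for every sequence }\sigma,\\
T(x,c)&\iff g(x)(000\dots)=c.
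\end{align*}
These relations satisfy H3, H5 and H6, whatever $g$ is.

Walk down the decision tree, keeping a partial map $g_0$ which is initially
empty. If no total extension of $g_0$ makes the current query true, answer no.
Otherwise answer yes, choose such an extension $g$ and a term that it satisfies,
and extend $g_0$ to agree with $g$ on the at most $3t$ strings mentioned in that
term. Every total extension of the final $g_0$ agrees with all the answers.

The leaf must therefore claim a failure of H1, H2 or H4, at values involving at
most two strings. Extend $g_0$ to these strings. Since $3t^2+2<2^n$, some string
is still outside the domain of $g_0$. The set $\mathcal A$ is closed under NAND,
under fixing the first bit, and under joining two functions by a case
distinction on a new first bit. So we can map the unused string to the function
that the existential quantifier asks for. For any total extension of this map,
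the output at the leaf is wrong. This contradiction proves Theorem 3. $\Box$

{\bf Corollary:} The valid sequents $\SQ^n_n$ have length $O(n^2)$. For each
fixed $i$ and all large $n$, they require $\G_i(R)$ proofs of size greater than
$2^{n/9}$. All of their instances have $\G^*_0$ proofs of size polynomial in the
length of the instance.

{\bf Proof:} For $n\geq i$, a $\G_i(R)$ proof is a $\G_n(R)$ proof. Apply
Theorems 2 and 3. $\Box$

{\bf Remark:} Lemma 3 also completes Cook's proposed proof of his Conjecture 1,
that the weak pigeonhole formulas $\mathbf{WPHP}(R,n)$ of [5] are hard for
$\G_2^*(R)$. Use the adversary behind [11, Theorem 11.3.1]. Answer yes if the
graph of some partial injection satisfies the query and agrees with the bits
fixed so far, and then fix the bits of one true term. This fixes $O(m^3)$ bits.
If that is less than $2^n$, take the pairs fixed to 1, and send the output
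pigeon $\vec p$ to an unmentioned hole if it has none. The output is then wrong.
Hence $m=\Omega(2^{n/3})$.

{\bf Work to be done:}

$\bullet$ Decide whether the Corollary holds for formulas of fixed quantifier
complexity, ideally $\Sigma^q_1(R)$. Theorem 1 treats existential statements,
but only up to the strength of $S^2_2(R)$.

$\bullet$ Decide whether some family is hard for the full system $\G(R)$ while
all its instances have polynomial size $\G$ proofs. If $\G$ is polynomially
bounded, then the diagonal lower bound in [5] supplies such a family. So a
negative answer would itself give a superpolynomial lower bound for $\G$.

$\bullet$ Find conditions on a principle under which relativized hardness does
pass to some instance. Our upper bounds need an operation that represents NAND.
They say nothing about the instances of the ordinary pigeonhole or iteration
principles.

{\bf References}

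1. Paul Beame, Stephen Cook, Jeff Edmonds, Russell Impagliazzo, and Toniann
Pitassi, The Relative Complexity of NP Search Problems. JCSS 57, 1998.

2. Samuel Buss, Axiomatizations and Conservation Results for Fragments of
Bounded Arithmetic. Contemporary Mathematics 106, 1990.

3. Samuel Buss and Jan Kraj\'\i\v{c}ek, An Application of Boolean Complexity to
Separation Problems in Bounded Arithmetic. Proc.\ London Math.\ Soc.\ 69, 1994.

4. Ran Canetti, Oded Goldreich, and Shai Halevi, The Random Oracle Methodology,
Revisited. JACM 51, 2004.

5. Stephen Cook, Relativized Propositional Calculus. arXiv:1203.2168, 2012.

6. Stephen Cook and Tsuyoshi Morioka, Quantified Propositional Calculus and a
Second-Order Theory for $NC^1$. Archive for Mathematical Logic 44, 2005.

7. Noah Fleming, Stefan Grosser, Toniann Pitassi, and Robert Robere, Provable
Reductions in TFNP. arXiv:2606.27931, 2026.

8. Mika G\"o\"os, Alexandros Hollender, Siddhartha Jain, Gilbert Maystre,
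William Pires, Robert Robere, and Ran Tao, Separations in Proof Complexity and
TFNP. FOCS 2022, arXiv:2205.02168.

9. Johan H\aa stad, {\em Computational Limitations of Small-Depth Circuits}.
MIT Press, 1987.

10. Ilan Komargodski, Moni Naor, and Eylon Yogev, White-Box vs.\ Black-Box
Complexity of Search Problems: Ramsey and Graph Property Testing. JACM 66, 2019.

11. Jan Kraj\'\i\v{c}ek, {\em Bounded Arithmetic, Propositional Logic, and
Complexity Theory}. Cambridge University Press, 1995.

12. Jeff Paris, Alex Wilkie, and Alan Woods, Provability of the Pigeonhole
Principle and the Existence of Infinitely Many Primes. JSL 53, 1988.

13. Pavel Pudl\'ak and Neil Thapen, Quantified Propositional Calculi and Narrow
Implicit Proofs. arXiv:2606.10535, 2026.

14. Alexander Razborov, Lower Bounds for the Polynomial Calculus. Computational
Complexity 7, 1998.

15. S\o ren Riis, Making Infinite Structures Finite in Models of Second Order
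Bounded Arithmetic. In {\em Arithmetic, Proof Theory, and Computational
Complexity}, Oxford University Press, 1993.

\end{document}
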